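# The Volume on Which an Estimator Can Beat the Cramér–Rao Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Merhav derived, from universal coding, a lower bound on the estimation error that holds for every estimator outside an exception set of small volume. We ask how large this set can actually be. For regular families with $k$ parameters, the largest volume is governed, as the sample size $n$ grows, by a tradeoff function of the Gaussian location problem. We determine the behavior of this function at both ends. To beat the Cramér–Rao bound by $\delta/n$, it is necessary and sufficient to give up a volume of order $\sqrt{\delta/\ln(1/\delta)}$ if $k=1$, of order $\delta\ln(1/\delta)/\ln\ln(1/\delta)$ if $k=2$, and of order $\delta$ if $k\ge3$. The leading constant is explicit for $k=1$, and is given by an extremal problem for bandlimited functions for $k=2$. At small error levels $B$, Merhav's volume bound $O(B^k)$ is replaced by an asymptotic formula of order $B^k/\ln^{k/2}(1/B)$, whose constant involves the optimal sphere packing density.**

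***Index Terms*—Parameter estimation, superefficiency, Cramér–Rao bound, bandlimited functions, sphere packing.**

## I. Introduction

A biased estimator may beat the Cramér–Rao bound, and there are three established ways of saying that it cannot do so too often.

The first fixes the parameter $\theta$ and lets $n$ grow. The points of superefficiency then form a null set (Le Cam [1], Bahadur [2], Barron and Hengartner [3]) and, for a suitable definition of efficiency, a countable set (Vovk [4]). These results do not limit the size of the set where an estimator does well at a given $n$, because that set may move with $n$.

The second way is to show that a small risk at some points forces a large risk nearby. Examples are Hájek's theorem [5] and the constrained risk inequalities of Brown and Low [6] and Duchi and Ruan [7]. Levit [8] and Bickel [9] showed that the minimax mean-square error (MSE) for the mean of a unit-variance Gaussian, confined to a long interval of length $P$, is $1-(4\pi^2+o(1))/P^2$. Hence every interval slightly longer than $2\pi/\sqrt\delta$ contains a point where the MSE exceeds $1-\delta$. Barletta and Dytso [10] recently showed that the least favorable prior in this problem has at least of the order of $P\sqrt{\ln P}$ atoms. None of these results determines the measure of the set of bad points.

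The third way, due to Merhav [11], bounds a volume at each $n$. Let $\lambda_n^k=\sum_{x^n}\sup_\theta p_\theta(x^n)$ be the normalizing constant of the maximum likelihood code. By [11, Corollary 1], the exception set

$$A_n(B)=\{\theta:\ E_\theta\|\hat\theta_n-\theta\|^s\le B^s/\lambda_n^s\}\tag{1}$$

of any estimator has volume at most a constant times $B^k$. The tightness of this bound is left open there. It is informative only at low error levels: for one parameter with constant Fisher information, it becomes vacuous at about six percent of the Cramér–Rao bound.

This correspondence treats the volume as a quantity to be maximized. In particular, if an estimator is to beat the Cramér–Rao bound by a prescribed margin on most of the parameter space, how much of the space must it give up? We answer this for small margins, and we also find the exact asymptotics of the largest volume of (1) for small $B$.

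Several ideas are borrowed. The special role of $k\le2$ goes back to Stein [12] and Brown [13], and we use Brown's formula for the Bayes risk. Our eigenvalue estimates are of the kind known for domains with many small holes [14]. The cosine prior comes from [8], [9]. The extremal problem below is a version, with measure in place of radius, of a problem of Logan [15]; see [16] for its multidimensional theory.

In all results, $n\to\infty$ first. We do not evaluate the extremal constant for $k=2$, although we locate it within a factor of 1.6. For $k\ge3$, the volume given up is found only up to a constant factor.

## II. Results

Let $\Theta\subset\mathbb R^k$ be bounded and open, let $p_\theta(x^n)$ be a jointly measurable family of probability mass functions or densities, and fix $s\ge1$. Estimators take values in $\mathbb R^k$. Lebesgue measure is denoted by $|\cdot|$. We assume the following.

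*A1)* For every $\theta\in\Theta$ and $h\in\mathbb R^k$, under $p_\theta$,
$$\ln\frac{p_{\theta+h/\sqrt n}(x^n)}{p_\theta(x^n)}=h^TS_n-\tfrac12h^TJ(\theta)h+o_P(1),$$
where $S_n$ converges in law to $N(0,J(\theta))$. The Fisher information $J(\theta)$ is continuous and positive definite.

*A2)* There are estimators $T_n$ such that, whenever $\theta_n\to\theta\in\Theta$, the law of $\sqrt n(T_n-\theta_n)$ under $p_{\theta_n}$ converges to $N(0,J(\theta)^{-1})$, together with its $s$th absolute moment.

For a continuous level function $r(\theta)>0$, the largest exception volume is

$$v_n(r)\triangleq\sup_{\hat\theta_n}\big|\{\theta\in\Theta:\ n^{s/2}E_\theta\|\hat\theta_n-\theta\|^s\le r(\theta)\}\big|.\tag{2}$$

The supremum is over all estimators.

Consider also a single observation $Y\sim N(h,J^{-1})$ and an estimator $d$ with risk $R(h)=E\|d(Y)-h\|^s$. Call $d$ *periodic* if $d(y)-y$ is bounded and periodic with respect to some full-rank lattice. Let $V(r,J)$ be the supremum, over periodic estimators, of the density in $\mathbb R^k$ of the set $\{h:R(h)<r\}$. Write $V(r+,J)$ for its right limit in $r$.

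*Theorem 1:* Under A1 and A2,

$$\int_\Theta V(r(\theta),J(\theta))\,d\theta\le\liminf_{n\to\infty}v_n(r)\le\limsup_{n\to\infty}v_n(r)\le\int_\Theta V(r(\theta)+,J(\theta))\,d\theta.\tag{3}$$

All proofs are deferred to the Appendix.

By monotonicity, the two ends of (3) agree at the level function $tr(\cdot)$ for all but countably many $t>0$. The problem is therefore to find $V$.

For $s=2$, the Cramér–Rao level is $r^*\triangleq\operatorname{tr}J^{-1}$. With $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, define

$$\kappa_k\triangleq\inf|\{x:f(x)>0\}|,\tag{4}$$

where $f$ ranges over real Schwartz functions on $\mathbb R^k$ such that $\int f>0$ and $\hat f$ is supported in the unit ball. Our main result is the following.

*Theorem 2:* Let $s=2$. As $\delta\to0$, uniformly for $J$ in compact sets of positive definite matrices,

$$1-V(r^*-\delta,J)\sim\sqrt{\frac{2J\delta}{\ln(1/\delta)}},\qquad k=1,\tag{5}$$

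$$1-V(r^*-\delta,J)\sim\frac{\kappa_2\sqrt{\det J}}{16\pi}\cdot\frac{\delta\ln(1/\delta)}{\ln\ln(1/\delta)},\qquad k=2,\tag{6}$$

and, for some constant $C$,

$$\frac{\delta}{3r^*+\delta}\le1-V(r^*-\delta,J)\le C\delta,\qquad k\ge3.\tag{7}$$

If $j_0$ is the first positive zero of the Bessel function of order zero, then $0.906<\pi/\sqrt{12}\le\kappa_2/(16\pi)\le j_0^2/4<1.446$.

Informally, (5) and (6) are products of two factors. The estimator gives up a sparse array of small holes. Their number is dictated by a Dirichlet eigenvalue. Their size is dictated by the noise, which makes the risk nearly bandlimited, with a bandwidth that grows slowly as $\delta\to0$.

The converse is local and applies to all estimators, periodic or not. For $k=1$ and $J=1$, it says that every interval slightly longer than $2\pi/\sqrt\delta$ contains a set of measure at least
$$(2\pi-o(1))\sqrt{2/\ln(1/\delta)}$$
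on which the MSE exceeds $1-\delta$. The single bad point supplied by [8], [9] is thus replaced by a set whose measure is asymptotically the best possible.

We turn to the other end of the tradeoff. Let $\Delta_k$ be the largest density of a packing of equal balls in $\mathbb R^k$.

*Theorem 3:* Let $s\ge1$. As $r\to0$, with the same uniformity in $J$,

$$V(r,J)\sim\Delta_k\sqrt{\det J}\ \frac{r^{k/s}}{[2\ln(1/r)]^{k/2}}.\tag{8}$$

To return to the normalization (1), put $\mathcal J=\int_\Theta\sqrt{\det J(\theta)}\,d\theta$. Rissanen [17] gives conditions under which

$$\lambda_n^k\sim(n/2\pi)^{k/2}\mathcal J.\tag{9}$$

*Corollary 1:* Assume A1, A2 and (9), and let $J$ and $J^{-1}$ be bounded on $\Theta$. Then the upper and lower limits in $n$ of $\sup_{\hat\theta_n}|A_n(B)|$ are both

$$(1+o(1))\,\Delta_k\Big[\frac{\pi}{s\ln(1/B)}\Big]^{k/2}B^k,\qquad B\to0.\tag{10}$$

The family of sources does not appear in (10), so the coding normalization of [11] absorbs all dependence on it. The power $B^k$ found there is also correct, but the bound is too large by a factor of order $\ln^{k/2}(1/B)$. Evaluating the best constant is equivalent to solving the sphere packing problem.

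## III. Examples

Throughout this section, $s=2$.

For $k=1$, rescaling gives $V(r,J)=V(rJ,1)$. Take $r(\theta)=(1-\delta)/J(\theta)$ in Theorem 1. In every regular scalar family, such as Gaussian variances in $(a,b)$ or Bernoulli probabilities in $(0,1)$, the MSE can then be reduced to $1-\delta$ times the Cramér–Rao bound on a fraction
$$1-(1+o(1))\sqrt{2\delta/\ln(1/\delta)}$$
of $\Theta$, and on no larger fraction. This is consistent with Le Cam's theorem, since the holes move with $n$.

Ternary memoryless sources and binary first-order Markov sources, with probabilities bounded away from zero, fall under (6). Memoryless sources on four or more letters fall under (7).

For Bernoulli sources, $\lambda_n\sim\sqrt{\pi n/2}$, and [11] gives $|A_n(B)|\le6\sqrt3B$, while the relative frequency achieves only about $4B^2/\pi$. It is suggested there that the bound, rather than the estimator, accounts for most of this gap. In fact, the optimum is

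$$(1+o(1))\,B\sqrt{\frac{\pi}{2\ln(1/B)}}.\tag{11}$$

Thus for small $B$ the bound loses only a logarithmic factor, while the relative frequency loses nearly a factor $1/B$.

Since $J=1/[\theta(1-\theta)]$ is unbounded, (11) needs a short justification. Put $r=2B^2/\pi$. By (8), $V(t,1)\le C\sqrt t$ for all $t>0$, so the region $J>r^{-\eta}$ contributes $O(r^{(1+\eta)/2})$ to (3). Elsewhere, (8) applies to $V(rJ,1)$, with $\ln(1/(rJ))$ between $(1-\eta)\ln(1/r)$ and $\ln(1/r)$. Now let $\eta\to0$ and use $\mathcal J=\pi$.

## Appendix

We write $\langle x\rangle=(1+\|x\|^2)^{1/2}$. The number $\eta\in(0,1/10)$ is fixed, and is sent to zero at the end of each argument. In the proofs of Theorems 2 and 3, positive constants $c,C$ depend only on $k$, $s$, $\eta$ and a compact set containing $J$. This gives the asserted uniformity.

***Proof of Theorem 1:*** Let $I_L=[-L/2,L/2]^k$. In the Gaussian problem, let $V_L(r,J)$ be the supremum, over all estimators, of the fraction of $I_L$ on which $R\le r$. We first show that

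$$\limsup_{L\to\infty}V_L(r,J)\le V(r+,J).\tag{A.1}$$

Project an estimator $d$ onto $I_L$, which does not increase its risk there. Restrict $d(y)-y$ to $I_{L+2\sqrt L}$ and extend it periodically. On $I_L$, the risk grows by at most
$$E\big[(\|Y-h\|+CL)^s;\ \|Y-h\|\ge\sqrt L\big],$$
which tends to zero. This proves (A.1).

*Upper bound.* Let $A_n$ be the set in (2) for an arbitrary sequence of estimators, and put
$$w_{n,L}(\theta)=L^{-k}|\{h\in I_L:\theta+h/\sqrt n\in A_n\}|.$$
By Fubini's theorem and continuity of translation in $L^1$, we have $|A_n|=\int_\Theta w_{n,L}+o(1)$.

Fix $\theta$ and a subsequence along which $w_{n,L}(\theta)$ tends to its upper limit. Project $\sqrt n(\hat\theta_n-\theta)$ onto $I_L$. Along a further subsequence, the projection converges in law jointly with $S_n$. By Le Cam's third lemma, it then converges in law under $p_{\theta+h/\sqrt n}$ for every $h$.

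The representation theorem [18, Theorems 9.3 and 9.4] states that, under A1, such limit laws are the laws of one randomized statistic in the model $N(h,J(\theta)^{-1})$. Average out the randomization. By Jensen's inequality, the resulting estimator has risk $R(h)$ at most the lower limit, along the subsequence, of the normalized risk at $\theta+h/\sqrt n$, for each $h\in I_L$. If $R(h)>r(\theta)$, it follows that eventually $\theta+h/\sqrt n\notin A_n$. Hence
$$\limsup_nw_{n,L}(\theta)\le V_L(r(\theta),J(\theta)).$$
Apply the reverse Fatou lemma in $n$ and then in $L$, and use (A.1).

*Lower bound.* For a periodic estimator $y+g(y)$, the risk $R(h;J)$ is jointly continuous. Thus $V$ is lower semicontinuous, and hence measurable. Given $\theta_0$, choose $g$ and $r_0<r(\theta_0)$ such that the set $S=\{h:R(h;J(\theta_0))\le r_0\}$ has density at least $V(r(\theta_0),J(\theta_0))-\eta$. By mollification and Fatou's lemma, $g$ may be taken continuous. Consider

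$$\hat\theta_n=T_n+n^{-1/2}g(\sqrt n\,T_n).\tag{A.2}$$

Its normalized risk is $R(\sqrt n\theta;J(\theta))+o(1)$, uniformly on compact subsets of $\Theta$. To see this, apply A2 along subsequences on which $\theta_n$ converges and $\sqrt n\theta_n$ converges modulo the period lattice.

On a small enough ball around $\theta_0$, the normalized risk is therefore below $r(\theta)$ whenever $n$ is large and $\sqrt n\theta\in S$. The fraction of the ball with $\sqrt n\theta\in S$ tends to the density of $S$.

By the theorems of Lebesgue and Vitali, finitely many disjoint closed balls of this kind cover all but measure $\eta$ of $\Theta$, and can be chosen so that the average of $V(r(\theta),J(\theta))$ on each is within $\eta$ of its value at the center. In (A.2), use the function $g$ of the ball that contains $T_n$, and $g=0$ if there is none. On compact subsets of the interiors of the balls, a wrong choice has vanishing probability. Its effect on the risk vanishes by the uniform integrability implied by A2. Letting $\eta\to0$ completes the proof.

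***Proof of Theorem 2:*** Linear maps preserve densities, so we use the coordinates $X=JY$ and $t=Jh$. Then $X$ has density $\phi(x-t)$, where $\hat\phi(\xi)=e^{-\xi^TJ\xi/2}$. For $d=J^{-1}X+g(X)$ with $g$ smooth and periodic, integration by parts gives Stein's formula

$$R=r^*+\phi*(2\operatorname{div}g+\|g\|^2).\tag{A.3}$$

Put $K=\kappa_k\sqrt{\det J}$. Let $\mathcal P_\sigma$ be the space of real Schwartz functions with spectrum in the ellipsoid $\{\xi^TJ\xi\le\sigma^2\}$. By a change of variables, the infimum (4) taken over $\mathcal P_\sigma$ equals $K\sigma^{-k}$. Finally, set
$$\Lambda=\tfrac12\ln(1/\delta)\ \text{ for }k=1,\qquad\Lambda=\ln\ln(1/\delta)\ \text{ for }k=2.$$

*Step 1: The constants $\kappa_k$.* Let $\mathcal L$ be a lattice such that all nonzero vectors of $2\pi\mathcal L^*$ have norm at least one. For $f$ admissible in (4), Poisson summation shows that $\sum_{z\in\mathcal L}f(x+z)>0$ for every $x$. Thus $\{f>0\}$ meets every coset of $\mathcal L$, and its measure is at least the covolume. The lattice $2\pi\mathbb Z$ gives $\kappa_1\ge2\pi$. The hexagonal lattice gives $\kappa_2\ge8\pi^2/\sqrt3$.

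In the other direction we use the standard test function for Logan's problem. Let $b$ be real, smooth and supported in the ball of radius $1/2$, and put $f(x)=(\tau^2-\|x\|^2)|\hat b(x)|^2$. This $f$ is admissible if $\tau^2>\int\|\nabla b\|^2/\int b^2$, and it is positive only where $\|x\|<\tau$. The infimum of the quotient is $\pi^2$ for $k=1$ and $4j_0^2$ for $k=2$. Hence $\kappa_1=2\pi$, $\kappa_2\le4\pi j_0^2$, and every $\kappa_k$ is finite and positive.

*Step 2: Construction of an estimator.* For $L\ge2$, write $f^\#=\sum_{z\in L\mathbb Z^k}f(\cdot-z)$. Let $\gamma=c\langle x\rangle^{-k-3}$ be a probability density. For $a>0$, let $\lambda$ be the lowest eigenvalue of $-\nabla^2+a\gamma^\#$ on the torus $\mathbb R^k/L\mathbb Z^k$, with eigenfunction $\psi>0$. Then $g_0=\frac2{1+\eta}\nabla\ln\psi$ satisfies

$$2\operatorname{div}g_0+(1+\eta)\|g_0\|^2=A\gamma^\#-\delta',\qquad A=\frac{4a}{1+\eta},\quad\delta'=\frac{4\lambda}{1+\eta}.\tag{A.4}$$

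We next correct $g_0$ so that the effect of the positive term is confined to a small set. Choose an admissible $f$ in (4) with $\int f=1$ and $|\{f>0\}|\le(1+\eta)\kappa_k$. For $\sigma\ge1$, define $f_\sigma$ and $q$ by
$$\hat f_\sigma(\xi)=\hat f(J^{1/2}\xi/\sigma),\qquad\hat q=\hat f_\sigma/\hat\phi.$$
Then $\phi*q=f_\sigma$ and $|\{f_\sigma>0\}|\le(1+\eta)K\sigma^{-k}$. We claim that there is a smooth vector field $w$ with

$$\operatorname{div}w=q-\gamma,\qquad\|w(x)\|\le C\sigma^Ce^{\sigma^2/2}\langle x\rangle^{-k-2}.\tag{A.5}$$

Let $\varphi$ be the standard normal density. The radial field $x\int_0^1(\varphi-\gamma)(\tau x)\tau^{k-1}d\tau$ has divergence $\varphi-\gamma$. Since $\int(\varphi-\gamma)=0$, this field and its derivatives are $O(\langle x\rangle^{-k-2})$.

Next, $b=\hat q-\hat\varphi$ vanishes at the origin. With a fixed cutoff $\zeta_0$ equal to one near the origin, we can write $b=\sum_l\xi_lb_l$, where
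$$b_l(\xi)=\zeta_0(\xi)\int_0^1(\partial_lb)(\tau\xi)\,d\tau+(1-\zeta_0(\xi))\frac{\xi_lb(\xi)}{\|\xi\|^2}.$$
Each fixed Schwartz seminorm of $b_l$ is at most $C\sigma^Ce^{\sigma^2/2}$. The real parts of the inverse transforms of $-ib_l$ form a field with divergence $q-\varphi$. Adding the two fields proves (A.5).

By the Cauchy–Schwarz inequality, $\|w^\#\|^2\le C\sigma^Ce^{\sigma^2}\gamma^\#$. Put $g=g_0+Aw^\#$. Then (A.4) and (A.5) give
$$2\operatorname{div}g+\|g\|^2\le-\delta'+2Aq^\#-A\gamma^\#+(1+\eta^{-1})A^2\|w^\#\|^2.$$
The sum of the last two terms is nonpositive provided that

$$Ca\,\sigma^Ce^{\sigma^2}\le1.\tag{A.6}$$

In that case, (A.3) yields $R\le r^*-\delta'+2Af_\sigma^\#$. If also $\delta'>\delta$, it follows that

$$1-V(r^*-\delta,J)\le(1+\eta)K(\sigma L)^{-k}.\tag{A.7}$$

*Step 3: Choice of $a$, $L$ and $\sigma$.* We bound $\lambda$ from below through its Rayleigh quotient. Let $u$ be a smooth real function on the torus.

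For $k=1$, some $x_0\in[-1,1]$ satisfies $u(x_0)^2\le C\int\gamma^\#u^2$. Wirtinger's inequality for $u-u(x_0)$ gives $\|u\|_2\le(L/\pi)\|u'\|_2+\sqrt L|u(x_0)|$. By the Cauchy–Schwarz inequality,

$$1/\lambda\le L^2/\pi^2+CL/a.\tag{A.8}$$

For $k\ge2$, expand $u=\sum u_\xi e^{i\xi\cdot x}$ over $\xi\in(2\pi/L)\mathbb Z^k$. Since $\int\gamma^\#u=\sum u_\xi\hat\gamma(\xi)$,
$$|u_0|\le\Big(\int\gamma^\#u^2\Big)^{1/2}+G^{1/2}\|\nabla u\|_2,\qquad G=L^{-k}\sum_{\xi\ne0}\frac{\hat\gamma(\xi)^2}{\|\xi\|^2}.$$
Together with $\|u\|_2^2\le L^ku_0^2+L^2\|\nabla u\|_2^2$, this gives

$$1/\lambda\le L^k(1/a+G)+L^2.\tag{A.9}$$

The terms of $G$ with $\|\xi\|>1$ total at most $\int(\gamma^\#)^2\le C$. In the other terms we use $|\hat\gamma|\le1$. Thus $G\le(2\pi)^{-1}\ln L+C$ for $k=2$, and $G\le C$ for $k\ge3$.

Now choose
$$L=\frac{2\pi(1-\eta)}{\sqrt\delta},\qquad a=\frac{\ln L}{L}\qquad(k=1),$$
$$L^2=\frac{16\pi(1-\eta)^2}{\delta\ln(1/\delta)},\qquad a=\frac{\ln\ln L}{\ln L}\qquad(k=2).$$
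In both cases, (A.8) or (A.9) gives $4\lambda\ge(1-o(1))\delta/(1-\eta)^2$, so $\delta'>\delta$ for small $\delta$. Also $\ln(1/a)\sim\Lambda$, so (A.6) holds with $\sigma^2=(1-\eta)\Lambda$. Substitution in (A.7) gives the upper bounds in (5) and (6).

For $k\ge3$, take $\sigma=1$ and let $a$ be a small constant. Then $\lambda\ge cL^{-k}$. Taking $L$ to be a small multiple of $\delta^{-1/k}$ gives the upper bound in (7).

*Step 4: A Bayesian inequality, and the converse for $k\ge3$.* From now on $d$ is arbitrary, and $H=\{t:R>r^*-\delta\}$. This set is open by Fatou's lemma.

Let $\Pi$ be a nonzero finite positive measure with compact support and $\Pi(H)=0$, and put $m=\phi*\Pi$. For the prior proportional to $\Pi$, the Bayes estimator is $J^{-1}X+\nabla\ln m(X)$. Its Bayes risk is $r^*-\int(\|\nabla m\|^2/m)\big/\int m$, which is Brown's identity [13]. This risk is at most $r^*-\delta$, so

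$$\delta\int m\le\int\frac{\|\nabla m\|^2}{m}.\tag{A.10}$$

Let $\phi_2=\|\nabla\phi\|^2/\phi$, whose integral is $r^*$. The Cauchy–Schwarz inequality gives

$$\|\nabla m\|^2/m\le\phi_2*\Pi.\tag{A.11}$$

Let $D$ be any cube of side $P$, and let $\Pi$ be Lebesgue measure on $S=D\setminus H$, so that $m=1-\phi*1_{S^c}$. Where $m\ge1/2$, Cauchy–Schwarz gives $\|\nabla m\|^2/m\le\phi_2*1_{S^c}$. Where $m<1/2$, (A.11) gives $\|\nabla m\|^2/m\le r^*\le2r^*\,\phi*1_{S^c}$. Use these bounds on $D$, and (A.11) outside $D$. Then
$$\delta(P^k-|H\cap D|)\le3r^*|H\cap D|+CP^{k-1},$$
which also holds trivially if $|S|=0$. Letting $P\to\infty$ proves the lower bound in (7).

For $k\le2$ this prior is too crude. We need one that avoids the thin parts of $H$ in a way that the noise makes almost undetectable.

*Step 5: Quadrature that avoids a small set.*

*Lemma 1:* Let $\sigma\ge1$, and let $O$ be open with $|O|<K\sigma^{-k}$. There is a positive measure $\mu$ with $\mu(O)=0$ such that $\int f\,d\mu=\int f\,dx$ for all $f\in\mathcal P_\sigma$. It gives mass at most $C$ to every unit ball.

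*Proof:* Fix a nonnegative $w_0\in\mathcal P_1$ that is at least one on the unit ball. Let $f$ be continuous and integrable, with spectrum in $\{\xi^TJ\xi\le\sigma^2\}$, and suppose that $f\ge0$ off $O$. The function $-f(x)w_0(\epsilon x)$ lies in $\mathcal P_{\sigma+\epsilon}$ and is positive only within $O$. For small $\epsilon$ we have $|O|<K(\sigma+\epsilon)^{-k}$, so its integral is nonpositive. Letting $\epsilon\to0$ gives $\int f\ge0$.

The function $w_1=w_0*\langle\cdot\rangle^{-k-1}$ is integrable, has spectrum in the same ellipsoid, and is at least $c\langle x\rangle^{-k-1}$. The quotients $f/w_1$, for $f\in\mathcal P_\sigma+\mathbb Rw_1$, form a space of continuous functions on the compact space $O^c\cup\{\infty\}$, and this space contains the constants. By the preceding paragraph, $f/w_1\mapsto\int f$ is a well-defined positive functional on it.

By the Hahn–Banach and Riesz theorems, this functional is represented by a finite positive measure. Restrict that measure to $O^c$ and divide it by $w_1$ to obtain $\mu$. Mass at infinity plays no role for $f\in\mathcal P_\sigma$, because $f/w_1$ vanishes there. Testing with translates of $w_0$ gives the last assertion. ∎

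*Step 6: An eigenvalue inequality for $k\le2$.* Put
$$\ell=e^{\eta\Lambda},\qquad\sigma_*^2=\frac{(1+4\eta)\Lambda}{(1-3\eta)^2},\qquad a_*=K\sigma_*^{-k},\qquad\nu=\frac{|H\cap D|}{a_*}.$$
For $j\in\mathbb Z^k$, let $D_j=\ell(j+(-1,1)^k)$ and $a_j=|H\cap D_j|$. A block $D_j\subset D$ is called *heavy* if $a_j\ge a_*$, and *light* otherwise. Let $Z$ be the set of centers of a maximal family of disjoint heavy blocks. Then $Z$ has at most $\nu$ points.

*Lemma 2:* Let $0<\epsilon\le1/5$. Let $u\ge0$ have maximum one, be $(\epsilon/\ell)$-Lipschitz, and vanish within distance $6\ell$ of $Z\cup D^c$. Put $\Omega=\{u\ge5\epsilon\}$. For all $\delta$ below a threshold independent of $d$, $D$, $u$ and $\epsilon$,

$$\delta\int u^2\le(4+\eta)\int\|\nabla u\|^2+Ce^{-(1+2\eta)\Lambda}\nu+C\epsilon^2|D\setminus\Omega|.\tag{A.12}$$

*Proof:* Fix a smooth $\chi\ge0$, supported in $(-1,1)^k$, whose integer translates sum to one. In particular, $\int\chi=1$. Put
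$$U=u^2*[\ell^{-k}\chi(\cdot/\ell)],\qquad F_j(x)=U(x)\chi(x/\ell-j).$$
Every block that is not light lies within distance $3\sqrt k\,\ell$ of $Z\cup D^c$. Since $4\sqrt k<6$, the function $U$ vanishes on such a block. Hence $U=\sum F_j$, where here and below sums run over light blocks.

If $a_j>0$, define $\sigma_j\ge\sigma_*$ by $K\sigma_j^{-k}=\min(2a_j,a_*)$, and let $\mu_j$ be the measure of Lemma 1 for $\sigma_j$ and $O=H\cap D_j$. If $a_j=0$, let $\mu_j$ be Lebesgue measure. Our prior is
$$\Pi=\sum F_j\mu_j.$$
It satisfies $\Pi(H)=0$. We compare $m=\phi*\Pi$ with $\bar m=\phi*U$. Their difference is $\sum e_j$, where
$$e_j(y)=\int\phi(y-x)F_j(x)\,[\mu_j(dx)-dx].$$

Put $\bar u=u+\epsilon$. The Lipschitz condition gives

$$\bar u(x)\le\bar u(y)(1+\|x-y\|/\ell).\tag{A.13}$$

Consequently, the functions $z\mapsto F_j(\ell(z+j))/\bar u(\ell j)^2$ are supported in $(-1,1)^k$ and have uniformly bounded derivatives of each order.

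Let $\zeta$ be an even smooth cutoff, equal to one where $\xi^TJ\xi\le(1-2\eta)^2$ and to zero where $\xi^TJ\xi\ge(1-\eta)^2$. For a block with $a_j>0$, define $\phi^\circ$ and $F_j^\circ$ through their Fourier transforms $\hat\phi(\xi)\zeta(\xi/\sigma_j)$ and $\hat F_j(\xi)\zeta(\xi/(\eta\sigma_j))$. Fix an integer $N\ge1/\eta$. Fourier inversion gives, for $|\alpha|\le1$,
$$|\partial^\alpha(\phi-\phi^\circ)(x)|\le Ce^{-(1-3\eta)^2\sigma_j^2/2}\langle x\rangle^{-2k-4},\qquad|\partial^\alpha\phi^\circ(x)|\le C\langle x\rangle^{-2k-4},$$
$$|(F_j-F_j^\circ)(x)|\le C(\ell\sigma_j)^{-N}\,\bar u(\ell j)^2\langle x/\ell-j\rangle^{-k-3}.$$

The product $\partial^\alpha\phi^\circ(y-\cdot)F_j^\circ$ belongs to $\mathcal P_{\sigma_j}$, so it contributes nothing to $\partial^\alpha e_j(y)$. Estimate the remainder by writing
$$\phi F_j-\phi^\circ F_j^\circ=(\phi-\phi^\circ)F_j+\phi^\circ(F_j-F_j^\circ).$$
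Using the bound for $\mu_j$ on unit balls, and then (A.13), we obtain
$$|e_j(y)|+\|\nabla e_j(y)\|\le C\beta_j\,\bar u(y)^2\langle y/\ell-j\rangle^{-k-1},$$
where $\beta_j=e^{-(1-3\eta)^2\sigma_j^2/2}+(\ell\sigma_j)^{-N}$. If $a_j=0$, then $e_j=0$ and we set $\beta_j=0$.

Since $e^{-xy}\le e^{-x}/y$ for $x,y\ge1$, and $k\le2$,
$$\beta_j^2\le Ce^{-(1+4\eta)\Lambda}(\sigma_*/\sigma_j)^2\le Ce^{-(1+4\eta)\Lambda}a_j/a_*.$$
Also $\sum a_j\le2^k|H\cap D|$ and $\ell^k\le e^{2\eta\Lambda}$. Put $\mathcal E(y)=C\sum\beta_j\langle y/\ell-j\rangle^{-k-1}$. Then

$$|m-\bar m|+\|\nabla(m-\bar m)\|\le\bar u^2\mathcal E,\qquad\sup\mathcal E\le Ce^{-\Lambda/2},\qquad\int\mathcal E^2\le Ce^{-(1+2\eta)\Lambda}\nu,\tag{A.14}$$

where the last bound uses $\int\mathcal E^2\le C\ell^k\sum\beta_j^2$.

The function $\bar m$ is the convolution of $u^2$ with a probability density whose first absolute moment is at most $2\ell$, for small $\delta$. By the inequalities of Cauchy–Schwarz and Jensen,
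$$\int\bar m=\int u^2,\qquad\int\frac{\|\nabla\bar m\|^2}{\bar m}\le4\int\|\nabla u\|^2,\qquad\sqrt{\bar m}\ge u-2\epsilon.$$
On $\Omega$ we therefore have $\bar m\ge\bar u^2/4$. By (A.14), $m=(1+o(1))\bar m$ uniformly on $\Omega$. In particular $\Pi\ne0$, and

$$\int_\Omega\frac{\|\nabla m\|^2}{m}\le\Big(4+\frac\eta2\Big)\int\|\nabla u\|^2+C\int\mathcal E^2.\tag{A.15}$$

For $y\notin\Omega$, (A.13) gives $U(x)\le C\epsilon^2\langle x-y\rangle^2$. Since $U$ is supported in $D$, (A.11) and the bound on unit balls yield
$$\bar m(y)+\frac{\|\nabla m(y)\|^2}{m(y)}\le C\epsilon^2\langle\operatorname{dist}(y,D)\rangle^{-k-1}.$$
The integral of the right side over $\Omega^c$ is at most $C\epsilon^2(|D\setminus\Omega|+P^{k-1})$. Moreover, $P^{k-1}\le|D\setminus\Omega|$, because $u$ vanishes near the boundary of $D$. Insert these bounds, (A.15), and $\int m\ge(1-o(1))\int_\Omega\bar m$ into (A.10). This proves (A.12). ∎

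*Step 7: The converse for $k=1$.* Let $P'=2\pi(1+\eta)/\sqrt\delta$ and $P=P'+12\ell$. Suppose that $\nu<1$, so that $Z$ is empty. Let $u$ be a single arch of a sine function, of length $P'$, centered in $D$. With $\epsilon=\pi\ell/P'$, we have $|D\setminus\Omega|\le C\ell$. Since $e^{-\Lambda}=\sqrt\delta$ and $\ell^3\delta=o(\sqrt\delta)$, (A.12) becomes
$$\pi(1+\eta)\sqrt\delta\le\pi\,\frac{1+\eta/4}{1+\eta}\sqrt\delta+o(\sqrt\delta).$$
This is false for small $\delta$. Hence $|H\cap D|\ge a_*$ for every interval $D$ of length $P$, and the lower density of $H$ is at least
$$\frac{a_*}P=(1-O(\eta))\sqrt{\frac{2J\delta}{\ln(1/\delta)}}.$$
This completes the proof of (5).

*Step 8: The converse for $k=2$.* Let $P=\delta^{-2}$. We show that

$$\nu\ge(1-O(\eta))\,\frac{P^2\delta\ln(1/\delta)}{16\pi}.\tag{A.16}$$

We may assume that $\nu\le P^2\delta\ln(1/\delta)$. Put $M=\frac12(1-\eta)\ln(1/\delta)$ and $\epsilon=1/(6M)$, and take
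$$u(t)=\min\Big\{1,\ \frac\epsilon\ell\big(\operatorname{dist}(t,D^c)-6\ell\big)_+,\ \frac1M\ln_+\frac{\operatorname{dist}(t,Z)}{6\ell}\Big\}.$$

Within $D$, this function equals one outside a boundary layer and at most $\nu$ discs of radius $6\ell e^M$. The layer has area $O(P\ell M)=o(\delta P^2)$. The discs have total area $O(\nu\ell^2\delta^{\eta-1})=o(P^2)$. Consequently,
$$\int u^2\sim P^2,\qquad\int\|\nabla u\|^2\le\frac{2\pi\nu}M+o(\delta P^2),\qquad|D\setminus\Omega|\le C(\ell^2\nu+\ell P).$$
Both $e^{-(1+2\eta)\Lambda}$ and $\epsilon^2\ell^2$ are $o(1/M)$. Therefore (A.12) reads
$$(1-o(1))\,\delta P^2\le[2\pi(4+\eta)+o(1)]\,\nu/M,$$
which is (A.16). Multiplying by $a_*/P^2$, where $a_*=(1-O(\eta))K/\ln\ln(1/\delta)$, gives the lower bound in (6). Theorem 2 is proved.

***Proof of Theorem 3:*** We return to the coordinates $h$. Put $\|h\|_J=(h^TJh)^{1/2}$, $\epsilon=r^{1/s}$ and $\rho=\sqrt{2\ln(1/r)}$. Let $\omega_k$ be the volume of the unit ball, and let $Q$ be the standard normal tail function.

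*Upper bound.* The minimum of the densities of $Y$ under $h$ and $h'$ has integral $2Q(\|h-h'\|_J/2)$. By convexity, $\|d-h\|^s+\|d-h'\|^s\ge2(\|h-h'\|/2)^s$. If $R(h)\le r$ and $R(h')\le r$, we obtain the familiar two-point inequality

$$(\|h-h'\|/2)^s\cdot2Q(\|h-h'\|_J/2)\le r.\tag{A.17}$$

Suppose that $\|h-h'\|_J\le2(1-\eta)\rho$. For small $r$, the second factor in (A.17) is then at least $r^{1-\eta}$, so $\|h-h'\|\le2r^{\eta/s}$. That factor is therefore $1-o(1)$, and a second use of (A.17) gives $\|h-h'\|\le2(1+\eta)\epsilon$.

It follows that $\{R\le r\}$ splits into clusters of diameter at most $2(1+\eta)\epsilon$, with points of different clusters more than $2(1-\eta)\rho$ apart in $\|\cdot\|_J$. By the isodiametric inequality, each cluster has volume at most $\omega_k(1+\eta)^k\epsilon^k$. Choosing one point from each cluster gives a packing by translates of an ellipsoid of volume $\omega_k(1-\eta)^k\rho^k/\sqrt{\det J}$. Hence
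$$V(r,J)\le(1+O(\eta))\,\Delta_k\sqrt{\det J}\,(\epsilon/\rho)^k.$$

*Lower bound.* Take a periodic ball packing of density at least $(1-\eta)\Delta_k$, and map it linearly to a packing by $\|\cdot\|_J$-balls of radius $(1+\eta)\rho$. Let $d(Y)$ be the center nearest to $Y$ in this norm, with ties broken periodically. Then $\|d(y)-y\|\le C\rho$.

Suppose that $h$ is within Euclidean distance $(1-\eta)\epsilon$ of a center. For small $r$, another center is chosen only if $\|Y-h\|_J\ge(1+\eta/2)\rho$. This event contributes $O(\rho^Cr^{1+\eta})$ to the risk. Thus $R(h)\le(1-\eta)^sr+o(r)<r$. The set of such $h$ has density at least $(1-O(\eta))\Delta_k\sqrt{\det J}(\epsilon/\rho)^k$, which proves (8).

***Proof of Corollary 1:*** The set (1) corresponds to the constant level $(B\sqrt n/\lambda_n)^s$ in (2). By (9), this level tends to $r=(B\sqrt{2\pi}\,\mathcal J^{-1/k})^s$. Apply Theorem 1 at the levels $(1\pm\eta)r$ and integrate (8) over $\Theta$. Since $\mathcal Jr^{k/s}=(2\pi)^{k/2}B^k$ and $\ln(1/r)\sim s\ln(1/B)$, letting $\eta\to0$ gives (10).

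## References

[1] L. Le Cam, "On some asymptotic properties of maximum likelihood estimates and related Bayes estimates," *Univ. California Publ. Statist.*, vol. 1, pp. 277–330, 1953.

[2] R. R. Bahadur, "On Fisher's bound for asymptotic variances," *Ann. Math. Statist.*, vol. 35, pp. 1545–1552, 1964.

[3] A. Barron and N. Hengartner, "Information theory and superefficiency," *Ann. Statist.*, vol. 26, pp. 1800–1825, 1998.

[4] V. Vovk, "Superefficiency from the vantage point of computability," *Statist. Sci.*, vol. 24, pp. 73–86, 2009.

[5] J. Hájek, "Local asymptotic minimax and admissibility in estimation," in *Proc. 6th Berkeley Symp. Math. Statist. Prob.*, 1972, pp. 175–194.

[6] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, vol. 24, pp. 2524–2535, 1996.

[7] J. C. Duchi and F. Ruan, "A constrained risk inequality for general losses," arXiv:1804.08116.

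[8] B. Ya. Levit, "On asymptotic minimax estimates of the second order," *Theory Probab. Appl.*, vol. 25, pp. 552–568, 1980.

[9] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, pp. 1301–1309, 1981.

[10] L. Barletta and A. Dytso, "Fisher information and support complexity of Gaussian mixtures," arXiv:2610.21726, 2026.

[11] N. Merhav, "Bounds on achievable convergence rates of parameter estimators via universal coding," *IEEE Trans. Inform. Theory*, vol. 40, pp. 1210–1215, July 1994.

[12] C. Stein, "Inadmissibility of the usual estimator for the mean of a multivariate normal distribution," in *Proc. 3rd Berkeley Symp. Math. Statist. Prob.*, vol. 1, 1956, pp. 197–206.

[13] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, vol. 42, pp. 855–903, 1971.

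[14] J. Rauch and M. Taylor, "Potential and scattering theory on wildly perturbed domains," *J. Funct. Anal.*, vol. 18, pp. 27–59, 1975.

[15] B. F. Logan, "Extremal problems for positive-definite bandlimited functions. II. Eventually negative functions," *SIAM J. Math. Anal.*, vol. 14, pp. 253–257, 1983.

[16] D. V. Gorbachev, V. I. Ivanov, and S. Yu. Tikhonov, "Uncertainty principles for eventually constant sign bandlimited functions," arXiv:1904.11328.

[17] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inform. Theory*, vol. 42, pp. 40–47, Jan. 1996.

[18] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge, England: Cambridge Univ. Press, 1998.
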